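# A Short Proof that Nonmonotone Line Search Avoids the Maratos Effect in Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Tits proved that their nonmonotone sequential quadratic programming (SQP) method for minimax problems eventually accepts the full step without computing a second order correction. We give a short, self-contained proof of this theorem, together with global and two-step superlinear convergence. The assumptions are theirs: a compact level set, bounded and uniformly positive definite Hessian estimates, affinely independent active gradients, second order sufficiency with strict complementarity, and a projected Hessian condition. Two continuous derivatives suffice in place of three. The main idea is to measure each step against the square root of the current objective gap. The proof also shows that the line search needs only the last two objective values, rather than the last three.

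**Key words.** Minimax problems, nonmonotone line search, Maratos effect, second order correction, superlinear convergence.

## 1. Introduction

This paper concerns the problem

$$(P)\qquad \min_{x\in\mathbb R^n} f(x),\qquad f(x)=\max_{i=1,\dots,p}f_i(x),$$

where the $f_i$ are smooth.

SQP methods for $(P)$, such as that of Han [2], converge fast only if they take full steps. A full step may increase $f$ arbitrarily close to a solution, and a monotone line search then rejects it. This is the Maratos effect. The classical remedies are the watchdog technique [3] and the second order correction [4,5]. Panier and Tits [6] combined the correction with the nonmonotone search of Grippo, Lampariello and Lucidi [7], so that it is computed in finitely many iterations only; see also [8,9]. Zhou and Tits [1] designed such a method for $(P)$. Their main result [1, Theorem 3.8] says that, under the assumptions of Section 3, the uncorrected step $d_k$ is accepted for all large $k$.

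The proof in [1] has several layers. Global convergence comes from an induction over shifted subsequences. The multipliers and active sets of two quadratic programs are then identified, the correction is estimated by the implicit function theorem, and the unit step is justified by an expansion with third order remainder. Finally, two-step superlinear convergence and quadratic growth are taken from the literature and combined.

Our local analysis reduces to two estimates at the limit point $x^*$:

$$f(x_k+d_k)-f(x^*)=O(\|x_k-x^*\|^2),\qquad \|x_{k+1}-x^*\|^2=o\big(f(x_k)-f(x^*)\big).\tag{1}$$

Composed in one order, they give acceptance of the full step. Composed in the other, they give two-step superlinear convergence. One lemma handles both quadratic programs. We need no convergence of multipliers, no identification of their supports, no implicit function theorem and no third derivatives. Beyond calculus and the optimality conditions of a convex quadratic program, everything used is proved below.

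Several underlying ideas are known. Quadratic growth of the merit function, and its recovery from an increase after a further full step, underlie the watchdog technique [3]; see also Byrd and Nocedal [10]. The projected Hessian condition and the separation of tangential from normal errors go back to Powell [11]. Linear growth across the active manifold is the sharpness property studied by Lewis [12]. Comparing the solution of a subproblem with the step to $x^*$ is standard for proximal methods (e.g., [13]). The global argument uses the backward propagation of [7], which [1] and the recent papers [14,15] carry out by induction along the iterates; we pass to the limit first. The contribution here is the reduction to (1) and its direct proof, which we have not found elsewhere.

Section 2 states the algorithm, and Section 3 contains the whole proof. Section 4 treats other line search rules, and Section 5 concludes.

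## 2. The Algorithm

Given $x_k$ and a symmetric positive definite matrix $H_k$, the direction $d_k$ minimizes

$$\tfrac12\langle d,H_kd\rangle+m_k(d),\qquad m_k(d)=\max_i\{f_i(x_k)+\langle\nabla f_i(x_k),d\rangle\},\tag{2}$$

and the correction $\hat d_k$ minimizes

$$q_k(e)=\tfrac12\langle d_k+e,H_k(d_k+e)\rangle+\max_i\{f_i(x_k+d_k)+\langle\nabla f_i(x_k),e\rangle\}.\tag{3}$$

We regard $\hat d_k$ as defined for every $k$, whether or not it is computed. The reference value is

$$F_k=\max_{\ell=0,\dots,M}f(x_{k-\ell}).$$

The algorithm of [1] is the case $M=2$ of the following.

**Algorithm NLS.**

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, an integer $M\ge1$.

*Data.* $x_0\in\mathbb R^n$ and a symmetric positive definite $H_0$.

*Step 0.* Put $k=0$ and $x_{-M}=\dots=x_{-1}=x_0$.

*Step 1.*

i. Compute $d_k$, and stop if $d_k=0$.

ii. Put $t_k=1$, $\tilde d_k=0$ and skip to Step 2 if

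$$f(x_k+d_k)\le F_k-\alpha\langle d_k,H_kd_k\rangle.\tag{4}$$

iii. Compute $\hat d_k$. Put $\tilde d_k=\hat d_k$ if $\|\hat d_k\|\le\|d_k\|$, and $\tilde d_k=0$ otherwise.

iv. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$f(x_k+td_k+t^2\tilde d_k)\le F_k-\alpha t\langle d_k,H_kd_k\rangle.\tag{5}$$

*Step 2.* Put $x_{k+1}=x_k+t_kd_k+t_k^2\tilde d_k$, choose a symmetric positive definite $H_{k+1}$, and return to Step 1 with $k+1$ in place of $k$. □

## 3. Convergence analysis

The following assumptions are always in force.

**A1.** Each $f_i$ is continuously differentiable.

**A2.** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is compact.

**A3.** The eigenvalues of all $H_k$ lie in a fixed interval $[\sigma_1,\sigma_2]$ with $\sigma_1>0$.

Let $\Lambda$ be the unit simplex of $\mathbb R^p$. A point $x$ is *stationary* if $\sum_i\lambda_i\nabla f_i(x)=0$ for some $\lambda\in\Lambda$ with $\lambda_i=0$ whenever $f_i(x)<f(x)$.

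Both subproblems have the form

$$\min_s\ \tfrac12\langle s,H_ks\rangle+\max_i\{a_{k,i}+\langle\nabla f_i(x_k),s\rangle\}.\tag{6}$$

For (2), take $s=d$ and $a_{k,i}=f_i(x_k)$. For (3), take $s=d_k+e$ and $a_{k,i}=f_i(x_k+d_k)-\langle\nabla f_i(x_k),d_k\rangle$. The unique solution $s_k$ of (6) satisfies

$$H_ks_k+\sum_i\lambda_{k,i}\nabla f_i(x_k)=0\tag{7}$$

for some $\lambda_k\in\Lambda$ supported on the indices that attain the maximum at $s_k$. For (2), this gives $m_k(d_k)=\sum_i\lambda_{k,i}f_i(x_k)-\langle d_k,H_kd_k\rangle$, so

$$\delta_k:=f(x_k)-m_k(d_k)\ge\langle d_k,H_kd_k\rangle\ge\sigma_1\|d_k\|^2.\tag{8}$$

By (7), the algorithm stops only at a stationary point. As in [1], we assume from now on that it does not stop.

### 3.1. Global convergence

**Lemma 3.1.** The line search terminates, $x_k\in\Omega$ for all $k$, and $F_k$ is nonincreasing. Moreover, $t_k$ is bounded away from zero on any set of indices on which $\|d_k\|$ is.

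*Proof.* Suppose $x_k\in\Omega$. By (7) and A3, $d_k$ and $\tilde d_k$ are bounded by a constant independent of $k$. The gradients are uniformly continuous on compact sets and $m_k$ is convex, so as $t\downarrow0$,

$$f(x_k+td_k+t^2\tilde d_k)=m_k(td_k)+o(t)\le f(x_k)-t\delta_k+o(t),$$

uniformly in $k$. By (8), the right side is at most $F_k-\alpha t\delta_k$, and (5) holds, as soon as $o(t)/t\le(1-\alpha)\sigma_1\|d_k\|^2$. This proves termination and the bound on $t_k$. Also $f(x_{k+1})\le F_k$, so $F_{k+1}\le F_k$, and induction keeps the iterates in $\Omega$. □

**Theorem 3.2.** Under A1–A3, $f(x_k)$ converges, $d_k\to0$, $x_{k+1}-x_k\to0$, and every accumulation point of $\{x_k\}$ is stationary.

*Proof.* Let $F=\lim F_k$ and $c=\alpha\sigma_1/4$. Since $\|x_{k+1}-x_k\|\le2t_k\|d_k\|$ and $t_k\le1$,

$$c\|x_{k+1}-x_k\|^2\le\alpha\sigma_1t_k\|d_k\|^2\le F_k-f(x_{k+1}).\tag{9}$$

Let $y_0$ be an accumulation point, and choose a subsequence along which $x_{k+j}\to y_j$ for $j=0,\dots,M$. Taking limits in the definition of $F_{k+M}$ and in (9) gives

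$$\max_jf(y_j)=F,\qquad c\|y_{j+1}-y_j\|^2\le F-f(y_{j+1})\quad(0\le j<M).$$

Thus $f(y_{j+1})=F$ forces $y_j=y_{j+1}$, and the smallest $j$ with $f(y_j)=F$ must be $0$. As $y_0$ was arbitrary, $f(x_k)\to F$. Now (9) gives $x_{k+1}-x_k\to0$ and $t_k\|d_k\|^2\to0$, whence $d_k\to0$ by Lemma 3.1.

Finally, refine the subsequence so that the multipliers of (2) converge to some $\lambda\in\Lambda$. By (7), $\sum_i\lambda_i\nabla f_i(y_0)=0$. If $f_i(y_0)<f(y_0)$, then eventually $i$ does not attain the maximum in $m_k(d_k)$, so $\lambda_i=0$. □

### 3.2. Superlinear convergence

Let $x^*$ be an accumulation point, with multiplier $\lambda^*$, and put

$$I^*=\{i:f_i(x^*)=f(x^*)\},\qquad L=\sum_i\lambda_i^*f_i,\qquad W=\nabla^2L(x^*).$$

Let $S(x)$ be the subspace of those $h$ for which $\langle\nabla f_i(x),h\rangle$ is the same for all $i\in I^*$. Write $S=S(x^*)$, and let $P$ and $P_k$ be the orthogonal projectors onto $S$ and $S(x_k)$. The remaining assumptions are those of [1], except that A1' there asks for three derivatives.

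**A1'.** Each $f_i$ is twice continuously differentiable.

**A4.** The vectors $\nabla f_i(x^*)$, $i\in I^*$, are affinely independent.

**A5.** $\lambda_i^*>0$ for all $i\in I^*$, and $W$ is positive definite on $S$.

**A6.** $\|P_k(H_k-W)P_kd_k\|=o(\|d_k\|)$.

Translate so that $x^*=0$ and $f(x^*)=0$. Then $L(0)=0$ and $\nabla L(0)=0$, so

$$f(x)\ge L(x)=\tfrac12\langle x,Wx\rangle+o(\|x\|^2),\qquad \nabla L(x)=Wx+o(\|x\|).\tag{10}$$

Below, $c$ and $C$ denote positive constants, and order symbols applied to vectors refer to their norms.

**Lemma 3.3.** For $x$ near $0$, $\ \|x\|^2+\|x-Px\|\le Cf(x)$.

*Proof.* For any $h$, the numbers $\langle\nabla f_i(0),h\rangle$, $i\in I^*$, have mean zero with respect to the positive weights $\lambda_i^*$. So they all vanish if $h\in S$, and the largest is positive if $h\notin S$. Put $w=x-Px$. By compactness of the unit sphere of $S^\perp$,

$$\max_{i\in I^*}\langle\nabla f_i(0),x\rangle=\max_{i\in I^*}\langle\nabla f_i(0),w\rangle\ge c\|w\|.$$

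This gives the first of the two bounds

$$f(x)\ge c\|w\|-C\|x\|^2,\qquad f(x)\ge c\|x\|^2-C\|x\|\,\|w\|.$$

The second follows from (10) and A5, since $\langle x,Wx\rangle=\langle Px,WPx\rangle+O(\|x\|\|w\|)$ and $\|Px\|^2\ge\|x\|^2-\|x\|\|w\|$. Adding $\theta=c/(2C)$ times the first bound to the second yields

$$(1+\theta)f(x)\ge\tfrac c2\|x\|^2+(\theta c-C\|x\|)\|w\|,$$

which proves the claim for small $x$. □

A classical argument now shows that $x_k\to0$. By Theorem 3.2, $f$ vanishes at every accumulation point, so by Lemma 3.3 there is no other one near $0$. For each small $\varepsilon>0$, the shell $\varepsilon\le\|x\|\le2\varepsilon$ therefore contains only finitely many iterates. The steps tend to zero and $\|x_k\|<\varepsilon$ infinitely often, so eventually $\|x_k\|<\varepsilon$ always.

It follows that $P_k\to P$. Indeed, fix $j\in I^*$ and let $R_k$ have columns $\nabla f_i(x_k)-\nabla f_j(x_k)$, $i\in I^*\setminus\{j\}$. By A4 the limit of $R_k$ has full column rank, and $P_k=\mathrm{Id}-R_k(R_k^TR_k)^{-1}R_k^T$ for large $k$. This is the only use of A4.

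**Lemma 3.4.** For both $s_k=d_k$ and $s_k=d_k+\hat d_k$,

$$s_k=O(\|x_k\|),\qquad f(x_k+s_k)=O(\|x_k\|^2),\qquad P(H_ks_k+Wx_k)=o(\|x_k\|).$$

*Proof.* We prove this for the solution of (6) whenever $a_{k,i}=f_i(x_k)+O(\|x_k\|^2)$. That covers $d_k$. Once $d_k=O(\|x_k\|)$ is known, it covers $d_k+\hat d_k$ as well.

Let $\mu_k(s)$ be the maximum in (6). For bounded $s$, Taylor's formula gives

$$\mu_k(s)=f(x_k+s)+O(\|x_k\|^2+\|s\|^2).\tag{11}$$

Compare $s_k$ with the competitor $s=-x_k$ to get an upper bound. For a lower bound, replace the maximum by the $\lambda^*$-average and use (10). The results are

$$\tfrac12\sigma_1\|s_k\|^2+\mu_k(s_k)\le C\|x_k\|^2,\qquad \mu_k(s_k)\ge-C\|x_k\|(\|x_k\|+\|s_k\|).$$

Hence $s_k=O(\|x_k\|)$ and $\mu_k(s_k)=O(\|x_k\|^2)$, and (11) gives the second claim.

The $i$th term of $\mu_k(s_k)$ tends to $f_i(0)$, so for large $k$ the multiplier in (7) vanishes outside $I^*$. By the definition of $P_k$, the vectors $P_k\nabla f_i(x_k)$, $i\in I^*$, all coincide, and thus equal $P_k\nabla L(x_k)$. Applying $P_k$ to (7) gives

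$$P_k\big(H_ks_k+\nabla L(x_k)\big)=0.$$

The third claim follows from (10), $s_k=O(\|x_k\|)$ and $P_k\to P$. □

Since $d_k\ne0$, Lemma 3.4 shows that $x_k\ne0$ for large $k$. By Lemma 3.3, the quantity

$$\rho_k=\sqrt{f(x_k)}$$

is then positive, and $x_k=O(\rho_k)$. On the scale $\rho_k$, errors normal to $S$ are negligible, and this is the key to the proof.

**Proposition 3.5.** $x_k+d_k=o(\rho_k)$ and $\hat d_k=o(\rho_k)$.

*Proof.* Write $u\equiv v$ for $u-v=o(\rho_k)$. By Lemma 3.4, $f=O(\rho_k^2)$ at each of the points $x_k$, $x_k+d_k$ and $x_k+d_k+\hat d_k$. By Lemma 3.3, each lies within $O(\rho_k^2)$ of $S$. Taking differences, we see that

$$v\equiv Pv\qquad\text{for }v=x_k,\ d_k,\ \hat d_k.\tag{12}$$

Since $P_k\to P$ and $d_k=O(\rho_k)$, A6 and (12) give $PH_kd_k\equiv PWd_k$. Insert this in the last claim of Lemma 3.4 for $s_k=d_k$. Also, subtract the two instances of that claim from each other. With (12), we obtain

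$$PWP(x_k+d_k)\equiv0,\qquad PH_kP\hat d_k\equiv0.$$

Both $W$ and $H_k$ are positive definite on $S$, uniformly in $k$. Hence $P(x_k+d_k)\equiv0$ and $P\hat d_k\equiv0$, and (12) finishes the proof. □

**Proposition 3.6.** For large $k$, $t_k=1$. Consequently $x_{k+1}=o(\rho_k)$.

*Proof.* Only iterations that reach Step 1 iii need attention. For any sequence $e_k=o(\rho_k)$, Taylor's formula and $d_k=O(\rho_k)$ give

$$q_k(e_k)=\tfrac12\langle d_k,H_kd_k\rangle+f(x_k+d_k+e_k)+o(\rho_k^2).$$

By Proposition 3.5, this applies to the minimizer $e_k=\hat d_k$ and to the competitor $e_k=-(x_k+d_k)$. Comparing the two values shows that $f(x_k+d_k+\hat d_k)\le o(\rho_k^2)$.

If the correction is discarded, then $\|d_k\|<\|\hat d_k\|$. In that case $\|x_k\|\le\|x_k+d_k\|+\|\hat d_k\|=o(\rho_k)$, and $f(x_k+d_k)=o(\rho_k^2)$ by Lemma 3.4. So in both cases

$$f(x_k+d_k+\tilde d_k)\le o(\rho_k^2).$$

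It remains to bound the required decrease. Averaging with $\lambda^*$, and then using (10) and $d_k=-x_k+o(\rho_k)$, we get

$$m_k(d_k)\ge L(x_k)+\langle\nabla L(x_k),d_k\rangle=-L(x_k)+o(\rho_k^2)\ge-\rho_k^2+o(\rho_k^2).$$

Thus $\delta_k\le(2+o(1))\rho_k^2$. Since $2\alpha<1$, for large $k$ we have

$$f(x_k+d_k+\tilde d_k)+\alpha\delta_k\le(2\alpha+o(1))f(x_k)\le F_k.$$

By (8), $t=1$ satisfies (5). Hence, for all large $k$, $x_{k+1}$ equals $x_k+d_k$ or $x_k+d_k+\hat d_k$, and both are $o(\rho_k)$. □

Both estimates in (1) are now proved, and we compose them.

**Theorem 3.7.** Under A1' and A2–A6, $x_k\to x^*$ and

$$\|x_{k+2}-x^*\|=o(\|x_k-x^*\|).$$

Moreover, $x_{k+1}-x_k$ and $x_{k+1}-x^*$ are $O(\|x_k-x^*\|)$.

*Proof.* Since $t_k=1$, Lemma 3.4 gives the last assertion and $f(x_{k+1})=O(\|x_k\|^2)$. By Proposition 3.6, $\|x_{k+2}\|^2=o(f(x_{k+1}))=o(\|x_k\|^2)$. □

**Theorem 3.8.** Assume A1' and A2–A6, and let $M\ge1$. For every $a>0$ and all large $k$,

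$$f(x_k+d_k)\le\min\{f(x_{k-1}),f(x_{k-2})\}-a\langle d_k,H_kd_k\rangle.$$

In particular, for all large $k$, test (4) is passed, $x_{k+1}=x_k+d_k$, and the correction is not computed.

*Proof.* By Lemma 3.4,

$$f(x_k+d_k)+a\langle d_k,H_kd_k\rangle=O(\|x_k\|^2).$$

By Proposition 3.6, $\|x_k\|^2=o(f(x_{k-1}))$. By Theorem 3.7 and Lemma 3.3, also $\|x_k\|^2=o(f(x_{k-2}))$. This proves the inequality. Taking $a=\alpha$ gives (4), since $F_k\ge f(x_{k-1})$. □

## 4. Alternative line search rules

Section 5 of [1] lists $M\ge2$ as a requirement for the main theorem. It lists $M\ge3$ if the model decrease $\delta_k$ replaces $\langle d_k,H_kd_k\rangle$ in the tests. We have seen that $M=1$ is enough for the first rule, and the same holds for the second.

**Proposition 4.1.** Theorems 3.2, 3.7 and 3.8 remain true, under the same assumptions and for every $M\ge1$, if $\delta_k$ replaces $\langle d_k,H_kd_k\rangle$ in (4) and (5).

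*Proof.* The proofs of Lemma 3.1 and Proposition 3.6 already verify the test with $\delta_k$, and (9) still holds by (8). Only the acceptance in (4) needs a new check. The proof of Lemma 3.4 shows that $m_k(d_k)=O(\|x_k\|^2)$. Hence, for large $k$,

$$f(x_k+d_k)+\alpha\delta_k=\alpha f(x_k)+O(\|x_k\|^2)=\alpha f(x_k)+o(f(x_{k-1}))\le F_k.\qquad\square$$

The monotone choice $M=0$ does not suffice, as is well known. For an explicit example, take

$$f_{1,2}(u,v)=\tfrac12u^2\pm(v-u^2),\qquad x_0=(1,1).$$

Choose $\gamma_k\in(1,\sqrt2)$ with $\gamma_k\to1$. At $x_k=(u_k,v_k)$, let $H_k$ be the matrix of the quadratic form $(\xi,\eta)\mapsto\gamma_k\xi^2+(\eta-2u_k\xi)^2$.

Suppose $v_k=u_k^2$ and $0<u_k\le1$, and put $\xi_k=-u_k/\gamma_k$. Both subproblems separate in the variables $\xi$ and $\eta-2u_k\xi$, and their solutions are $d_k=(\xi_k,2u_k\xi_k)$ and $\hat d_k=(0,\xi_k^2)$. Here $\delta_k=\langle d_k,H_kd_k\rangle=\gamma_k\xi_k^2$, so the two rules agree. We find

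$$f(x_k+d_k)\ge\xi_k^2>\tfrac12u_k^2=f(x_k),\qquad f(x_k+d_k+\hat d_k)=f(x_k)-(\gamma_k-\tfrac12)\xi_k^2.$$

So with $M=0$, test (4) fails and the corrected unit step is accepted. The next iterate again lies on $v=u^2$, with $u_{k+1}=(1-1/\gamma_k)u_k$. Therefore $x_k\to0$ and $H_k\to\mathrm{Id}$. Since $S$ is the $u$-axis, $\lambda^*=(\frac12,\frac12)$ and $W=\mathrm{diag}(1,0)$, all of A1' and A2–A6 hold. Yet the correction is computed at every iteration.

## 5. Concluding remarks

Theorems 3.2, 3.7 and 3.8 contain Theorems 3.3, 3.6 and 3.8 of [1], respectively. The auxiliary facts in [1, Proposition 3.4(ii),(iii)], on multipliers and on the second order size of the correction, are neither used nor reproved. The weaker estimate $\hat d_k=o(\rho_k)$ is enough.

The proof also explains why one earlier objective value suffices. If $x_k$ is relatively far from $S$, the full step need not shorten the distance to $x^*$ by much, but then $f(x_k)-f(x^*)$ is large compared with $\|x_k-x^*\|^2$. If $x_k$ is close to $S$, A6 makes the step superlinear. In either case, $f(x_k)$ leaves room for the next full step. We have not treated the constrained extensions outlined in [1].

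## References

[1] J.L. Zhou & A.L. Tits, "Nonmonotone Line Search for Minimax Problems," Systems Research Center, University of Maryland, TR 91-65, 1991. Journal version: *J. Optim. Theory Appl.* 76 (1993), 455–476. Statement numbers refer to the report.

[2] S.P. Han, "Variable Metric Methods for Minimizing a Class of Nondifferentiable Functions," *Math. Programming* 20 (1981), 1–13.

[3] R.M. Chamberlain, M.J.D. Powell, C. Lemaréchal & H.C. Pedersen, "The Watchdog Technique for Forcing Convergence in Algorithms for Constrained Optimization," *Math. Programming Stud.* 16 (1982), 1–17.

[4] R. Fletcher, "Second Order Corrections for Non-differentiable Optimization," in *Numerical Analysis, Dundee 1981*, Lecture Notes in Mathematics 912, Springer, 85–114.

[5] D.Q. Mayne & E. Polak, "A Superlinearly Convergent Algorithm for Constrained Optimization Problems," *Math. Programming Stud.* 16 (1982), 45–61.

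[6] E.R. Panier & A.L. Tits, "Avoiding the Maratos Effect by Means of a Nonmonotone Line Search. I. General Constrained Problems," *SIAM J. Numer. Anal.* 28 (1991), 1183–1195.

[7] L. Grippo, F. Lampariello & S. Lucidi, "A Nonmonotone Line Search Technique for Newton's Method," *SIAM J. Numer. Anal.* 23 (1986), 707–716.

[8] J.F. Bonnans, E.R. Panier, A.L. Tits & J.L. Zhou, "Avoiding the Maratos Effect by Means of a Nonmonotone Line Search. II. Inequality Constrained Problems – Feasible Iterates," *SIAM J. Numer. Anal.* 29 (1992), 1187–1202.

[9] G.P. He, B.Q. Diao & Z.Y. Gao, "An SQP Algorithm with Nonmonotone Line Search for General Nonlinear Constrained Optimization Problem," *J. Comput. Math.* 15 (1997), 179–192.

[10] R.H. Byrd & J. Nocedal, "An Analysis of Reduced Hessian Methods for Constrained Optimization," *Math. Programming* 49 (1991), 285–323.

[11] M.J.D. Powell, "The Convergence of Variable Metric Methods for Nonlinearly Constrained Optimization Calculations," in *Nonlinear Programming 3*, Academic Press, 1978, 27–63.

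[12] A.S. Lewis, "Active Sets, Nonsmoothness, and Sensitivity," *SIAM J. Optim.* 13 (2002), 702–725.

[13] D. Drusvyatskiy & A.S. Lewis, "Error Bounds, Quadratic Growth, and Linear Convergence of Proximal Methods," *Math. Oper. Res.* 43 (2018), 919–948.

[14] P. Liu, B. Mordukhovich & H. Shen, "Convergence Analysis for a Class of Nonmonotone Descent Methods in Nonconvex Optimization," arXiv:2612.26320, 2026.

[15] X. Jia & K. Wang, "Convergence Theory of Grippo-type Nonmonotone Proximal Gradient Methods under Local Lipschitz Continuity and the Kurdyka–Łojasiewicz Property," arXiv:2612.50481, 2027.
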